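\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\N}{{\cal N}}
\newcommand{\Nf}{{\cal N}^{\rm full}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\ba}{{\bf a}}
\newcommand{\eop}{{\hfill $\blacksquare$}}

\title{\LARGE \bf A Tight Braess Paradox for Optimal Utility Design\\ with Information Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-agent resource allocation where each agent observes a subset of the other agents, and values a resource according to the number of observed agents selecting it. A system designer who knows this information network chooses the local utility functions to maximize the Price of Anarchy (PoA). We ask whether adding links can lower the optimal PoA, and by how much. We first show that it can. A single link does so with five agents, and with $n$ agents, additional links can bring the optimal PoA down from nearly $1$ to $O((\ln n/n)^{1/3})$. We then prove that this order is the worst possible whenever the welfare at a resource is nondecreasing in the number of its users: on any directed network, additional links cost at most a factor $O((n/\ln n)^{1/3})$. One explicit design, which does not depend on the network, attains this guarantee. Finally, for nondecreasing concave welfare, keeping the optimal full information design after arbitrary communication failures costs a factor $\Theta(\sqrt{n/\ln n})$ in the worst case.
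\end{abstract}

\section{Introduction}
Teams of sensors, vehicles or robots often have to divide themselves among tasks without a central coordinator. In the game theoretic approach to this problem, a system designer gives each agent a local utility function. The design is judged by its Price of Anarchy (PoA), the fraction of the optimal system objective that is guaranteed at every Nash equilibrium.

When all agents observe each other, the design problem is well understood. For example, \cite{Vetta} gives a PoA of at least $1/2$ for submodular objectives and valid utilities, \cite{Gairing} obtains $1-1/e$ for set covering games, and \cite{PCM} computes the optimal design by a linear program (LP). Singh, Wesley and Brown \cite{SWB} extend the LP to arbitrary information networks. They leave open how the optimal PoA depends on the links, and whether the optimal full information design is provably robust to communication failures. The follow-up \cite{SB} proves that the network is irrelevant for supermodular objectives, and solves set covering games on several families of networks. Its numerical examples suggest that the optimal PoA is monotone in the connectedness of the network, and that the full information design stays nearly optimal after failures.

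Information is known to be harmful in some games whose utilities are \textit{fixed}. Examples include the informational Braess paradox in routing \cite{Acemoglu}, multicast cost sharing on a social graph \cite{Bilo}, and a known covering game with marginal contribution utilities \cite{Collins}. One would expect this effect to disappear when the utilities are redesigned for the new network. However, the utilities of \cite{SWB} depend only on the \textit{number} of observed agents at a resource. A new link changes that number, and the designer may be unable to undo the change.

In this work, we ask how much additional links can lower the \textit{optimal} PoA in the model of \cite{SWB}. To our knowledge, this has not been studied before. Our main contributions are as follows: (i) we construct undirected networks and a submodular objective for which additional links reduce the optimal PoA from nearly $1$ to $O((\ln n/n)^{1/3})$, essentially its value without any communication; (ii) we prove that no nondecreasing basis function and no pair of nested networks gives a loss of larger order; and (iii) for nondecreasing concave basis functions, we show that the worst loss of the full information design after communication failures is $\Theta(\sqrt{n/\ln n})$, while it is at most a factor $7$ on networks with blind or isolated agents. Thus, neither numerical observation of \cite{SB} extends to all networks and submodular objectives.

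Independent sets are a known obstruction to efficiency under limited information \cite{Fotakis}, \cite{Grimsman}, and our proofs use them as well. They give the exponents $1/3$ and $1/2$. To get the exact logarithmic factors, we combine the LP with a theorem of Alon, Krivelevich and Sudakov \cite{AKS} on graphs with sparse neighborhoods, which generalizes the Ramsey bound of \cite{Ajtai}.

\section{Problem Description}
We use the model of \cite{SWB}. Let $N=[n]=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. Let ${\cal R}$ be a finite set of resources with values $v_r\ge0$. Agent $i$ picks an action $a_i$ from a set ${\cal A}_i\subseteq2^{\cal R}$. If $|\ba|_r$ agents select $r$ in the profile $\ba$, the system objective is
\begin{equation}
W(\ba)=\sum_{r\in{\cal R}}v_r\,w(|\ba|_r),
\end{equation}
where the \textit{basis function} satisfies $w(0)=0$ and $w(j)>0$ for $j\in[n]$. \textit{Throughout, $w$ is nondecreasing.} Concave $w$ gives a submodular objective. Our examples use
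$$w_K(j)=\min\{j,K\},$$
for which a resource benefits from up to $K$ agents. The case $K=1$ is set covering.

\subsection{Local Utility Functions and Price of Anarchy}
A network is a tuple $\N=(\N_1,\dots,\N_n)$, where $\N_i\ni i$ is the set of agents that $i$ observes. It is \textit{undirected} if observation is mutual. We write $\N\subseteq\N'$ if $\N_i\subseteq\N'_i$ for all $i$, and $\Nf$ for the network with $\N_i=N$ for all $i$. A mechanism $f$ assigns a function $f_i:[n]\to\mathbb R$ to each agent, and generates the utilities
\begin{equation}\label{eq:util}
U_i(\ba)=\sum_{r\in a_i}v_r\,f_i(|\ba|_r^{\N_i}),
\end{equation}
where $|\ba|_r^{\N_i}$ counts the agents of $\N_i$ selecting $r$. The $f_i$ need not be monotone, nonnegative or equal. If they are all equal, we call the mechanism \textit{common}.

Let $\poa(f,w,\N)$ be the infimum of $W(\ba)/\max_{\ba'}W(\ba')$ over all resource sets, values and action sets with a positive optimum, and over all pure Nash equilibria $\ba$. The optimal PoA is
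$$\poa^*(w,\N)=\max_f\ \poa(f,w,\N).$$

\subsection{Linear Program for Price of Anarchy}
For $A\subseteq N$, define
$$d_i(A)=|(A\cap\N_i)\setminus\{i\}|,\qquad g_i(A)=f_i(1+d_i(A)).$$
Thus, $g_i(A)$ is what agent $i$ earns from a unit resource when the other agents selecting it are $A\setminus\{i\}$.

\begin{definition}
A pair $(f,\mu)$ is \textit{feasible} for $(w,\N)$ if, for all $A,B\subseteq N$,
\begin{equation}\label{eq:lp}
w(|B|)+\sum_{i\in A}g_i(A)-\sum_{i\in B}g_i(A)\ \le\ \mu\,w(|A|).
\end{equation}
\end{definition}
\vspace{1mm}

With each agent in its own class, \cite[Theorems 2 and 3]{SWB} state the following.
\begin{enumerate}[\textbf{P}.1]
\item For $\mu>0$, we have $\poa(f,w,\N)\ge1/\mu$ if and only if $(\{\lambda_if_i\},\mu)$ is feasible for some $\lambda_1,\dots,\lambda_n>0$.
\item The least $\mu$ in a feasible pair is $1/\poa^*(w,\N)$.
\end{enumerate}

Taking $A=B=N$ shows that a feasible pair has $\mu\ge1$. Replacing $B$ in \eqref{eq:lp} by $A\setminus A'$, and by $A\cup B$, gives two inequalities that we use repeatedly:
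\begin{align}
\sum_{i\in A'}g_i(A)&\le\mu\,w(|A|)\quad\text{for }A'\subseteq A,\label{eq:crowd}\\
\sum_{i\in B}g_i(A)&\ge w(|B|)-\mu\,w(|A|)\quad\text{for }A\cap B=\emptyset.\label{eq:deter}
\end{align}
By \eqref{eq:crowd}, a crowded resource cannot be too attractive to its users. By \eqref{eq:deter}, a few users cannot deter many other agents. The case $A=\emptyset$ of \eqref{eq:deter} gives $f_i(1)\ge w(1)$.

\begin{remark}
Pure equilibria need not exist on every network, but our results do not depend on this. Let $A$ and $B$ be the agents selecting $r$ in a profile $\ba$ and in an optimal profile $\ba^*$. Multiplying \eqref{eq:lp} by $v_r$ and summing over $r$ gives
$$W(\ba^*)+\sum_i\big[U_i(\ba)-U_i(a_i^*,\ba_{-i})\big]\le\mu W(\ba).$$
Taking expectations, as in \cite{Roughgarden}, extends the guarantee to mixed and coarse correlated equilibria, which always exist. Hence the PoA is the same for all three solution concepts.
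\end{remark}

\section{Optimal Price of Anarchy is Not Monotone}
\subsection{A Network with Five Agents}
Our first result (proof in Appendix) shows that one link can already hurt.

\begin{theorem}[One harmful link]\label{thm:five}
Let $\N$ consist of the teams $\{1,2,3\}$ and $\{4,5\}$, where each agent observes exactly its own team. Let $\N'$ be obtained by letting agents $3$ and $4$ observe each other. Then, for set covering games,
$$\poa^*(w_1,\N)\ \ge\ \frac7{18}\ >\ \frac5{13}\ \ge\ \poa^*(w_1,\N').$$
\end{theorem}
\vspace{2mm}

\subsection{A Network with Hubs}
On a network without links, $\poa^*$ equals $K/n$ for $w_K$ with $K\le n$. Indeed, the constant mechanism $f_i\equiv1$ is feasible with $\mu=n/K$, and \eqref{eq:crowd} gives $n\le\sum_if_i(1)\le\mu K$ for every feasible pair. The next result (proof in Appendix) shows that additional links can bring an almost perfect network down to this value.

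\begin{theorem}[Loss from additional links]\label{thm:hubs}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all sufficiently large $n$, there are an integer $K$ and undirected networks $\N\subseteq\N'$ with
\begin{align*}
\poa^*(w_K,\N)&\ \ge\ 1-\epsilon,\\
\poa^*(w_K,\N')&\ \le\ (1+\epsilon)\frac Kn\ \le\ C_\epsilon\Big(\frac{\ln n}n\Big)^{1/3}.
\end{align*}
\end{theorem}
\vspace{2mm}

The network $\N$ is a sparse random graph. Each agent sees a small but representative sample of the users of a resource, and learns from it whether the resource is saturated. The network $\N'$ links a small set of hubs to everyone. An agent can then no longer distinguish a sample of a large crowd from a few hubs. If it stays away in both cases, a few hubs can keep everyone off a valuable resource. If it stays away in neither, everyone can pile onto one resource.

\begin{remark}
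The paradox relies on the form \eqref{eq:util}. A designer who may delete links, or use the identities of the observed agents, can ignore the hubs. Also, the paradox only occurs between incomplete networks, since $\Nf$ is always a best network by Lemma \ref{lem:basic}(i) in the Appendix.
\end{remark}

\section{Worst-Case Loss from Additional Links}
We now show that Theorem \ref{thm:hubs} has the worst possible order. Let $\hat w$ be the least concave majorant of $w$ on $\{0,\dots,n\}$, extended by $\hat w(j)=w(n)$ for $j>n$. Define the common mechanism
\begin{equation}\label{eq:frho}
f^\rho(1+l)=\hat w(\rho l+1)-\hat w(\rho l),\quad\rho=\Big\lceil\Big(\frac n{\ln n}\Big)^{1/3}\Big\rceil.
\end{equation}
This is the marginal contribution to $\hat w$ when every observed agent is counted $\rho$ times. It depends only on $w$ and $n$.

\begin{theorem}[Matching guarantee]\label{thm:upper}
There is an absolute constant $c>0$ such that, for every $n\ge2$, every nondecreasing basis function $w$ and all networks $\N\subseteq\N'$,
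$$\poa(f^\rho,w,\N')\ \ge\ c\,\Big(\frac{\ln n}n\Big)^{1/3}\,\poa^*(w,\N).$$
\end{theorem}
\vspace{2mm}

The proof (in Appendix) shows that $f^\rho$ can only do badly if $\N$ has a large group of agents who observe few of each other. We then show that such a group is a problem for every mechanism. If its neighborhoods are sparse, it contains an independent set that is larger, by a logarithmic factor, than its degrees suggest. If they are dense, a mechanism either lets a few agents deter many, or hardly responds to small counts at all.

Theorems \ref{thm:hubs} and \ref{thm:upper} together answer our question.

\begin{corollary}
Over all nondecreasing basis functions and all networks $\N\subseteq\N'$ on $n$ agents,
$$\sup\ \frac{\poa^*(w,\N)}{\poa^*(w,\N')}\ =\ \Theta\bigg(\Big(\frac n{\ln n}\Big)^{1/3}\bigg).$$
The order is the same if $w$ is restricted to be concave and the networks to be undirected.
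\end{corollary}

\section{Robustness to Communication Failures}
Now suppose that the mechanism is designed for $\Nf$, and failures leave the network $\N$. Let $w$ be concave, and let ${\cal F}(w)$ be the set of common mechanisms with $\poa(f,w,\Nf)\ge1/2$. By \cite{Vetta}, this set contains the marginal contribution mechanism $w(j)-w(j-1)$ and the equal share mechanism $w(j)/j$. Hence it also contains the optimal full information mechanism of \cite{PCM}. We have the following (proof in Appendix).

\begin{theorem}[Loss from failures]\label{thm:robust}
Let $w$ denote a nondecreasing concave basis function.
\begin{enumerate}[(i)]
\item There is an absolute constant $c>0$ such that, for all $n\ge2$, $w$, $\N$ and $f\in{\cal F}(w)$,
$$\poa(f,w,\N)\ \ge\ c\sqrt{\frac{\ln n}n}\ \poa^*(w,\N).$$
\item For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all sufficiently large $n$, there are $K$ and an undirected network $\N$ with $\poa^*(w_K,\N)\ge1-\epsilon$ and
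$$\poa(f,w_K,\N)\le C_\epsilon\sqrt{\frac{\ln n}n}\quad\text{for all }f\in{\cal F}(w_K).$$
\item Suppose that some agents observe no one else, and the remaining agents all observe one another. Then $\poa(f,w,\N)\ge\poa^*(w,\N)/7$ for all $w$ and $f\in{\cal F}(w)$.
\end{enumerate}
\end{theorem}
\vspace{2mm}

Part (iii) covers the networks with blind or isolated agents on which \cite{SWB} observed robustness. Part (ii) shows that this robustness fails when links are lost independently at random at a high rate. Theorem \ref{thm:upper} with $\N'=\N$ offers an alternative. The mechanism $f^\rho$ also needs no knowledge of the network, and its worst loss relative to the optimal design is $O((n/\ln n)^{1/3})$ rather than $\Theta(\sqrt{n/\ln n})$. In exchange, it gives up the constant guarantee under full information.

\section{Conclusions}
With utilities based on counts, additional links can lower the optimal PoA. For nondecreasing basis functions, the worst loss is $\Theta((n/\ln n)^{1/3})$. Equivalently, this is the most that a designer can gain by discarding links before optimizing the utilities. For nondecreasing concave basis functions, the worst loss from keeping the full information design after failures is $\Theta(\sqrt{n/\ln n})$.

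We have not treated basis functions that decrease somewhere. It also remains open whether a mechanism that does not depend on the network can improve on the order in Theorem \ref{thm:upper} when it is only compared with the optimal design for the realized network.

\section*{APPENDIX}

\section*{Proof of Theorem \ref{thm:five}}
On $\N$, give every agent the three-agent mechanism of \cite{Gairing},
$$(f(1),f(2),f(3))=(1,\,3/7,\,2/7).$$
For $A=\emptyset$, \eqref{eq:lp} holds since $w_1(|B|)\le|B|$. Otherwise, as $0\le g_i\le1$, its left side is at most
$$1-\min_ig_i(A)+\sum_{i\in A}g_i(A).$$
Suppose that the minimum is attained in a team with $j$ members in $A$. Then the minimum is at least $f(\min\{j+1,3\})$. This team contributes $jf(j)$ to the sum, and the other contributes at most $\max_llf(l)=1$. The quantity $1+jf(j)-f(\min\{j+1,3\})$ equals $0$ for $j=0$, and $11/7$ for $j=1,2,3$. Hence $(f,18/7)$ is feasible.

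Now let $(f,\mu)$ be feasible on $\N'$. Using $f_i(1)\ge1$, five instances of \eqref{eq:lp} give
$$\begin{array}{lll}
A&B&\\ \hline
\{2,5\}&\{1\}&3-f_1(2)\le\mu\\
\{2,5\}&\{3\}&3-f_3(2)\le\mu\\
\{2,4\}&\{3\}&3-f_3(3)\le\mu\\
\{1,3,5\}&\{2\}&2+f_1(2)+f_3(2)-f_2(3)\le\mu\\
\{1,2,3,5\}&\{1\}&2+f_2(3)+f_3(3)\le\mu.
\end{array}$$
Their sum is $13\le5\mu$, and \textbf{P}.2 completes the proof. \eop

\section*{Proof of Theorem \ref{thm:hubs}}
We use Bernstein's inequality in the following form. If $\xi$ is a sum of independent random variables with values in $[0,2]$, then
\begin{equation}\label{eq:bern}
\Pr(|\xi-\mathbb E\xi|\ge t)\le2\exp\Big(-\frac{t^2}{4\,\mathbb E\xi+4t/3}\Big).
\end{equation}
Set
\begin{equation}\label{eq:T}
\eta=\epsilon/10,\qquad T=180\,\eta^{-5}\ln n,
\end{equation}
and let
$$K=\big\lceil(24n^2T/\epsilon)^{1/3}\big\rceil,\quad m=n/K,\quad d=\lfloor2mT\rfloor.$$
Fix a set $Z$ of $d$ agents, and let $V=N\setminus Z$. Form $\N$ by linking each pair of agents independently with probability $T/K$. By Lemma \ref{lem:random} below, with probability tending to one, $\poa^*(w_K,\N)\ge1-\epsilon$ and every agent observes at most $d$ others.

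For $i\in V$, let $l_i=d_i(V)$. These variables have the same mean, which is at most $mT$. By \eqref{eq:bern}, each differs from it by more than $m$ with probability at most $2e^{-m/(6T)}$. This is $o(1/n)$, since $m$ is of order $(n/\ln n)^{1/3}$. Hence, for large $n$, we can fix an $\N$ that has the two properties above and for which the $l_i$ take at most $2m+1$ distinct values.

Form $\N'$ by linking every agent of $Z$ to all other agents. Let $(f,\mu)$ be feasible for $(w_K,\N')$. Partition $V$ into blocks of at most $K$ agents, with $l_i$ constant on each block. This can be done with at most $n/K+2m+1\le4m$ blocks.

Consider a block $B$ with common value $l\le d$, and choose $A\subseteq Z$ with $|A|=l$. In $\N'$, every agent of $B$ observes all of $A$. Thus \eqref{eq:deter} gives
$$\sum_{i\in B}f_i(1+l_i)\ \ge\ |B|-\mu d.$$
No links were added inside $V$, so \eqref{eq:crowd} with $A'=A=V$ gives $\sum_{i\in V}f_i(1+l_i)\le\mu K$. Summing over the blocks,
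$$n-d-4md\mu\ \le\ \mu K.$$
By the choice of $K$, we have $4md\le8n^2T/K^2\le\epsilon K/3$. Also $d=o(n)$. Therefore, for large $n$,
$$\frac1\mu\ \le\ \frac{K+4md}{n-d}\ \le\ (1+\epsilon)\frac Kn.$$
Since $K/n$ is of order $(\ln n/n)^{1/3}$ for fixed $\epsilon$, the theorem follows from \textbf{P}.2. \eop

\begin{lemma}\label{lem:random}
Fix $\epsilon\in(0,1)$. Let $\eta,T$ be as in \eqref{eq:T}, and let $K=K(n)$ be an integer with $T\le K\le n/2$. Link each pair of agents independently with probability $p=T/K$. With probability tending to one as $n\to\infty$, every agent observes at most $2nT/K$ others, and $\poa^*(w_K,\N)\ge1-\epsilon$.
\end{lemma}
\noindent\textbf{Proof:} The degree bound follows from \eqref{eq:bern} and a union bound, as $pn\ge T\ge180\ln n$.

\textit{Step 1: Sampling.} Call agent $i$ \textit{exceptional} for $A$ if
$$\Big|\frac{d_i(A)}T-\frac{|A|}K\Big|>\eta^2.$$
We claim that, with probability tending to one, every $A$ with $1\le|A|\le2K$ has at most $\eta|A|$ exceptional agents. This is the usual sampling property of random graphs (see, e.g., \cite{Zuckerman}).

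If the claim fails for $A$, there is a set $E$ of $y>\eta|A|/2$ agents that are exceptional in the same direction. The mean of $d_i(A)$ is within $1$ of $p|A|=T|A|/K$, and $\eta^2T\ge2$. Hence $\xi=\sum_{i\in E}d_i(A)$ differs from its mean by at least $y\eta^2T/2$.

For fixed $A$ and $E$, each possible link contributes independently, and at most $2$, to $\xi$. Also $\mathbb E\xi\le2Ty$. By \eqref{eq:bern}, the deviation has probability at most
$$2\exp(-\eta^4Ty/36)=2n^{-5y/\eta}.$$
For each $y$, there are at most $n^{y+2y/\eta}\le n^{3y/\eta}$ pairs $(A,E)$. Since $\sum_{y\ge1}2n^{-2y/\eta}\to0$, the claim follows.

\textit{Step 2: The mechanism.} Let $\phi(x)$ equal $1$ for $x\le1$, equal $0$ for $x\ge1+\eta$, and be linear in between. Give every agent $f(1+l)=\phi(l/T)$. We check \eqref{eq:lp} with $\mu=1+10\eta$.

Since $g_i\ge0$, we may assume $|B|\le K$. The left side of \eqref{eq:lp} is then
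$$\Lambda=\sum_{i\in B}(1-g_i(A))+\sum_{i\in A}g_i(A).$$
Let $a=|A|$. If $a=0$, then $\Lambda=0$. There are three other cases.
\begin{enumerate}[(a)]
\item Let $1\le a\le K/2$. Every agent that is not exceptional has $g_i(A)=1$. Thus $\Lambda\le\eta a+a$.
\item Let $K/2<a\le2K$, and put $z=\phi(a/K)$. Since $\phi$ is $(1/\eta)$-Lipschitz, every agent that is not exceptional has $|g_i(A)-z|\le\eta$. Thus
$$\Lambda\le K(1-z+\eta)+a(z+\eta)+2\eta a.$$
We have $K(1-z)+az\le w_K(a)+\eta K$, because $z=1$ for $a\le K$ and $z=0$ for $a\ge(1+\eta)K$. Both $K$ and $a$ are at most $2w_K(a)$. Hence $\Lambda\le(1+10\eta)w_K(a)$.
\item Let $a>2K$. Apply the claim to a subset of $A$ of size $2K$. All but $2\eta K$ agents have $d_i(A)/T\ge2-\eta^2\ge1+\eta$, and so $g_i(A)=0$. Thus $\Lambda\le K+2\eta K$.
\end{enumerate}
Therefore $\poa^*(w_K,\N)\ge1/(1+\epsilon)\ge1-\epsilon$. \eop

\section*{Proof of Theorem \ref{thm:upper}}
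The proof uses Lemmas \ref{lem:basic} and \ref{lem:sparse}, which are proved after it. Scaling $w$ changes no PoA, so assume
\begin{equation}\label{eq:norm}
\hat w(1)=\max_{j\in[n]}w(j)/j=1.
\end{equation}
Let $\mu=1/\poa^*(w,\N)$. By \textbf{P}.2, both lemmas apply to $\N$ with this $\mu$.

We decompose $\hat w$ into the functions $w_K$, a standard step (compare \cite{CPM}). For $K\in[n]$, let
$$p_K=2\hat w(K)-\hat w(K-1)-\hat w(K+1)\ \ge\ 0.$$
Then $\sum_Kp_K=1$, and for integers $j\ge0$,
$$\hat w(j)=\sum_Kp_K\min\{j,K\},\quad\hat w(j+1)-\hat w(j)=\sum_{K>j}p_K.$$
If $p_K>0$, then $\hat w(K)=w(K)$ by minimality of $\hat w$. It follows that
\begin{equation}\label{eq:kinks}
\sum_{K\le a}p_KK\le w(a)\quad\text{for all }a\in[n].
\end{equation}
Indeed, the sum is either zero or at most $\hat w(K_0)=w(K_0)\le w(a)$, where $K_0$ is the largest $K\le a$ with $p_K>0$.

We now check \eqref{eq:lp} for $f^\rho$ on $\N'$. Write $d'_i$ for the counts in $\N'$, and $g'_i(A)=f^\rho(1+d'_i(A))$. For $A=\emptyset$, the left side is $w(|B|)-|B|\le0$. So let $a=|A|\ge1$ and $u=w(a)$.

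\textit{The terms in $B$.} Let $\delta=\hat w(\rho a+1)-\hat w(\rho a)\ge0$. By concavity, $g'_i(A)\ge\delta$ for all $i$, and
$$w(|B|)\le\hat w(\rho a)+|B|\delta\le\rho\,\hat w(a)+|B|\delta.$$
Lemma \ref{lem:basic}(ii) then gives
\begin{equation}\label{eq:Bterms}
w(|B|)-\sum_{i\in B}g'_i(A)\le\rho\,\hat w(a)\le2\rho\mu u.
\end{equation}

\textit{The terms in $A$.} Let $S_K=\{i\in A:\rho\,d'_i(A)<K\}$. Then
$$\sum_{i\in A}g'_i(A)=\sum_Kp_K|S_K|.$$
The indices $K>a$ contribute at most $a\sum_{K>a}p_K\le\hat w(a)\le2\mu u$.

Consider $K\le a$. Since $\N\subseteq\N'$, every $i\in S_K$ has $d_i(S_K)\le K/\rho$ in $\N$. We use Lemma \ref{lem:sparse}, the bound $|S_K|\le n$, and $\min\{n,x+y\}\le\sqrt{nx}+y$. These give
$$|S_K|\le\mu\sqrt{\frac{Cn\,uK}{\rho\ln n}}+C\mu n^{1/4}(u+K).$$
Now $n/\ln n\le\rho^3$, $\sqrt{uK}\le u+K$, and $n^{1/4}=O(\rho)$. Hence $|S_K|\le C'\rho\mu(u+K)$ for an absolute constant $C'$. By \eqref{eq:kinks}, the indices $K\le a$ contribute at most $2C'\rho\mu u$.

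Together with \eqref{eq:Bterms}, this shows that $(f^\rho,(4+2C')\rho\mu)$ is feasible for $(w,\N')$. Since $\rho\le2(n/\ln n)^{1/3}$, the theorem follows from \textbf{P}.1. \eop

\begin{lemma}\label{lem:basic}
Let $w$ be nondecreasing and satisfy \eqref{eq:norm}, and let $(f,\mu)$ be feasible for $(w,\N)$.
\begin{enumerate}[(i)]
\item Let $\bar f(1+l)$ be the average of $g_i(A)$ over all pairs $(A,i)$ with $|A|=l$ and $i\notin A$. Then the common mechanism $\bar f$ is feasible, with the same $\mu$, for $(w,\Nf)$.
\item $\hat w(a)\le2\mu\,w(a)$ for all $a\in[n]$.
\item If $I$ is \textit{independent}, that is, no agent of $I$ observes another agent of $I$, then $|I|\le2\mu\,w(|I|)$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof:} (i) Average \eqref{eq:lp} over the pairs $(\pi A,\pi B)$, where $\pi$ ranges over the permutations of $N$. Since $g_i(A)=g_i(A\setminus\{i\})$, the term of an agent in $A$ averages to $\bar f(|A|)$. The term of an agent outside $A$ averages to $\bar f(|A|+1)$. The result is \eqref{eq:lp} for $\bar f$ on $\Nf$.

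(ii) Use $\bar f$ on $\Nf$. By \eqref{eq:crowd}, $a\bar f(a)\le\mu w(a)$. For $a\le j\le n$, take $A\subset B$ with $|A|=a-1$ and $|B|=j$ in \eqref{eq:lp}. This gives
$$w(j)\le\mu w(a-1)+(j-a+1)\bar f(a)\le\mu w(a)\Big(1+\frac ja\Big).$$
The final bound also holds for $j<a$, as $w$ is nondecreasing and $\mu\ge1$. It is affine in $j$, so it bounds $\hat w(j)$ too. Take $j=a$.

(iii) By \eqref{eq:norm}, there is $b\in[n]$ with $w(b)=b$. If $|I|\le b$, then $|I|=\hat w(|I|)$, and (ii) applies. Otherwise, \eqref{eq:deter} with $A=\emptyset$ gives $\sum_{i\in B}f_i(1)\ge b$ for every $B\subseteq I$ of size $b$. Averaging over $B$ gives $\sum_{i\in I}f_i(1)\ge|I|$. By \eqref{eq:crowd}, this sum is at most $\mu w(|I|)$. \eop

\vspace{1mm}
The next lemma uses the following result \cite[Theorem 1.1]{AKS}. \textit{There is an absolute constant $C_0$ with this property. If a graph has maximum degree at most $\Delta$, and the neighborhood of every vertex spans at most $\Delta^2/h$ edges, where $2\le h\le\Delta^2$, then its chromatic number is at most $C_0\Delta/\ln h$.}

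\begin{lemma}\label{lem:sparse}
There is an absolute constant $C$ such that the following holds. Let $w$ be nondecreasing and satisfy \eqref{eq:norm}, and let $(f,\mu)$ be feasible for $(w,\N)$. Let $S\subseteq N$ and $d\ge0$ satisfy $d_i(S)\le d$ for all $i\in S$. Then
$$|S|\ \le\ \frac{C\mu^2\,w(|S|)\,d}{\ln n}+C\mu n^{1/4}\big(w(|S|)+d\big).$$
\end{lemma}
\noindent\textbf{Proof:} We may assume that $d$ is an integer. Write $s=|S|$ and $u=w(s)$. Let $H$ be the undirected graph on $S$ that joins two agents if either observes the other. It has at most $sd$ edges. By Tur\'an's theorem, it has an independent set $I$ with $|I|\ge s/(2d+1)$. Lemma \ref{lem:basic}(iii) gives
$$s\le2\mu u(2d+1).$$
This proves the lemma if $d\le n^{1/4}$, if $\mu\ge\ln n$, or if $n$ is below an absolute constant. The lemma is trivial if $s\le n^{1/4}d$. So assume that $n$ is large and
$$d>n^{1/4},\qquad\mu<\ln n,\qquad s>n^{1/4}d.$$
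Then $|I|>n^{1/4}/3$. Applying Lemma \ref{lem:basic}(iii) to subsets of $I$ gives
\begin{equation}\label{eq:linear}
w(b)\ge\frac b{2\mu}\quad\text{for all integers }1\le b\le n^{1/4}/3.
\end{equation}
Let $L=\lceil\ln n\rceil$. Call agent $i$ \textit{sensitive} if
$$f_i(1+t_i)<\frac1{4\mu}\quad\text{for some }t_i\in\{0,\dots,L\},$$
and fix such a $t_i$ for each sensitive agent.

\textit{Case 1: At least half of $S$ is not sensitive.} Put each agent of $S$ that is not sensitive into a set $A$ independently with probability $L/(2d)$. Let $A'=\{i\in A:d_i(A)\le L\}$. Given $i\in A$, the mean of $d_i(A)$ is at most $L/2$. By Markov's inequality, $i\in A'$ with conditional probability at least $1/2$. Thus some outcome has $|A'|\ge sL/(8d)$.

Every $i\in A'$ has $g_i(A)\ge1/(4\mu)$. So \eqref{eq:crowd} gives $|A'|\le4\mu^2u$, and hence $s\le32\mu^2ud/\ln n$.

\textit{Case 2: More than half of $S$ is sensitive.} At most $s/4$ vertices of $H$ have degree above $8d$. Hence the set $U$ of sensitive agents of degree at most $8d$ has $|U|\ge s/4$. Let $X$ be the neighborhood of any vertex in the induced graph $H[U]$, so that $|X|\le8d$. Put $h=n^{1/20}$ and
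$$Y=\{i\in X:d_i(X)\ge d/h\}.$$
We claim that $|Y|\le d/h$. Suppose not.

Put each agent of $X$ into a set $A_0$ independently with probability $16hL/d$, which is less than $1$. For $i\in Y$, the mean of $d_i(A_0)$ is at least $16L$. By \eqref{eq:bern}, $d_i(A_0)<L$ has probability at most $2n^{-2}$. The mean of $|A_0|$ is at most $128hL$. By Markov's inequality and a union bound, some outcome has
$$|A_0|\le k:=256hL\quad\text{and}\quad d_i(A_0)\ge L\ \text{ for all }i\in Y.$$

Build $A_0$ from the empty set one agent at a time. This gives at most $k+1$ nested sets. For $i\in Y\setminus A_0$, the count $d_i$ rises along them from $0$ to at least $L$, in steps of at most one. It therefore equals $t_i$ on one of the sets. By the pigeonhole principle, one set $A\subseteq A_0$ has $d_i(A)=t_i$ for at least
$$\frac{d/h-k}{k+1}\ \ge\ n^{3/20-o(1)}$$
agents $i\in Y\setminus A_0$. Let $b=\lceil4\mu^2k\rceil$, which is $n^{1/20+o(1)}$. For large $n$, we can choose a set $B$ of $b$ such agents, and $b\le n^{1/4}/3$. Now \eqref{eq:deter}, \eqref{eq:linear} and $w(|A|)\le|A|\le k$ give
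$$\frac b{4\mu}\ >\ \sum_{i\in B}g_i(A)\ \ge\ \frac b{2\mu}-\mu k.$$
Thus $b<4\mu^2k$, a contradiction. This proves the claim.

By the claim, the number of edges spanned by $X$ is at most
$$\sum_{i\in X}d_i(X)\le8d\cdot\frac dh+\frac dh\cdot d\le\frac{(8d)^2}h.$$
The theorem of \cite{AKS}, with $\Delta=8d$, now colors $H[U]$ with at most $160C_0d/\ln n$ colors. The largest color class is an independent set of size at least $s\ln n/(640C_0d)$. By Lemma \ref{lem:basic}(iii), $s\le1280C_0\mu ud/\ln n$. Since $\mu\ge1$, the lemma follows. \eop

\section*{Proof of Theorem \ref{thm:robust}}
Scale $w$ so that $w(1)=1$. By concavity, \eqref{eq:norm} holds. Let $f\in{\cal F}(w)$. By \textbf{P}.1, some $(\{\lambda_if\},2)$ is feasible on $\Nf$. By Lemma \ref{lem:basic}(i), we may replace every $\lambda_i$ by their mean. Positive scaling does not change equilibria, so assume that $(f,2)$ is feasible on $\Nf$. Then \eqref{eq:crowd} and \eqref{eq:deter} give
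\begin{equation}\label{eq:fbounds}
f(j)\le\frac{2w(j)}j,\qquad f(1+l)\ge\frac{w(b)-2w(l)}b,
\end{equation}
for $j\in[n]$, and for $l\ge0$, $b\ge1$ with $l+b\le n$.

Consider $f$ on any network $\N$, and fix $A,B\subseteq N$. Write $a=|A|$, $u=w(a)$ and $b=|B\setminus A|$. Since $d_i(A)\le a\le n-b$, the second bound in \eqref{eq:fbounds} gives
$$\sum_{i\in B\setminus A}g_i(A)\ge w(b)-2u.$$
By concavity, $w(|B|)\le u+w(b)$. The first bound in \eqref{eq:fbounds} controls the agents of $A\setminus B$. Hence the left side of \eqref{eq:lp} is at most
\begin{equation}\label{eq:sigma}
3u+2\sigma,\quad\text{where}\quad\sigma=\sum_{i\in A}\frac{w(1+d_i(A))}{1+d_i(A)}.
\end{equation}

\textit{Part (i).} Let $\mu=1/\poa^*(w,\N)$. List the counts $d_i(A)$, $i\in A$, in increasing order as $e_1\le\dots\le e_a$. The $k$-th term of $\sigma$ is at most $\min\{1,u/(1+e_k)\}$. Lemma \ref{lem:sparse}, applied to the first $k$ agents of the list, gives
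$$k\le(x+y)e_k+yu,\quad x=\frac{C\mu^2u}{\ln n},\quad y=C\mu n^{1/4}.$$
For $k>2yu$, this implies $e_k\ge k/(2(x+y))$. The $k$-th term of $\sigma$ is then at most
$$\min\Big\{1,\frac{2ux}k+\frac{2uy}k\Big\}\le\sqrt{\frac{2ux}k}+\frac{2uy}k.$$
Summing over $k\le n$,
$$\sigma\le2yu+2\sqrt{2uxn}+2uy(1+\ln n)=O\Big(\mu u\sqrt{\frac n{\ln n}}\Big).$$
Part (i) now follows from \eqref{eq:sigma} and \textbf{P}.1.

\textit{Part (ii).} Let $T$ be as in \eqref{eq:T}, and let $K=\lceil\sqrt{8nT}\,\rceil$. For large $n$, Lemma \ref{lem:random} gives an undirected $\N$ with $\poa^*(w_K,\N)\ge1-\epsilon$, in which every agent observes at most $2nT/K\le K/4$ others.

Let $f\in{\cal F}(w_K)$ be scaled as above. By \eqref{eq:fbounds} with $b=K$, we have $f(1)\le2$, and $f(1+l)\ge1/2$ for $l\le K/4$. Suppose that $(\{\lambda_if\},\mu)$ is feasible on $\N$. Then $\lambda_if(1)\ge1$, so $\lambda_i\ge1/2$. Thus \eqref{eq:crowd} with $A'=A=N$ gives $n/4\le\mu K$. By \textbf{P}.1, $\poa(f,w_K,\N)\le4K/n$, which is of order $\sqrt{\ln n/n}$ for fixed $\epsilon$.

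\textit{Part (iii).} Let $\mu=1/\poa^*(w,\N)$, and let $I$ be the set of agents in $A$ who observe no one else. They contribute $|I|$ to $\sigma$. An optimal feasible mechanism gives each of them at least $1$, so $|I|\le\mu u$ by \eqref{eq:crowd}.

The other $k$ agents of $A$ all have $1+d_i(A)\ge k$. Since $w(j)/j$ is nonincreasing, they contribute at most $w(k)\le u$. Thus \eqref{eq:sigma} is at most $(5+2\mu)u\le7\mu u$, and \textbf{P}.1 completes the proof. \eop

\end{document}
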